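# The Price of Resampling: Tight Regret Bounds for Thompson Sampling under Bounded Transition Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling in a finite Markov decision process with unknown transitions, in which every policy moves between any two states in expected time at most $D$. Double Thompson Sampling redraws its policy at every step under an assumption of this kind, and is reported to have regret $\tilde O(D\sqrt{SAT})$ with $S$ states, $A$ actions and horizon $T$. We determine what frequent redrawing costs. Following a fresh posterior sample at every step has worst-case Bayesian regret $\Omega(\min\{T,D^2\sqrt{SAT}\})$, and an upper bound for all priors matches this within one logarithm. If the sample is replaced with probability $p$ per step, the regret after a polynomial burn-in is $\tilde\Theta(pD^2\sqrt{SAT})$ for $C\log D\le S\le pD$. At $p=1/D$ it is $\tilde O(\sqrt{DSAT})$, so a logarithmic change in $p$ changes the regret by a factor of about $\sqrt D$.

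## 1 Introduction

An agent in an unknown Markov decision process (MDP) must earn reward while it learns the transitions. For MDPs of diameter $D$, the best achievable regret is $\sqrt{DSAT}$ up to logarithms. The lower bound is due to Jaksch et al. (2010), and an optimistic algorithm attains it (Zhang & Ji, 2019).

Thompson sampling (Thompson, 1933) instead draws a model from the posterior and follows its optimal policy. Worst-case analyses keep each draw for a long time. Osband et al. (2013) keep it for an episode, which Goo & Hong (2026) proved minimax optimal for all priors in the episodic setting. Without resets, Ouyang et al. (2017) use episodes of growing length. Xu et al. (2024) plan with a discount and redraw with probability $\sqrt{SA/T}$ per step. Neither of these two analyses gives sublinear regret at a constant resampling rate.

Redrawing at every step can be exponentially slow when a state is reached only by a long, consistent sequence of actions (Ortega & Braun, 2013). Positive results, such as that of Kim (2017), rely on identifiability and have instance-dependent constants.

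Double Thompson Sampling (DTS) of Shi et al. (2022) points to a middle case. It bounds the expected transition times between all states by $D$, and it draws a policy at every step. The policy distribution mixes the previous one, with a weight $W_t$, and the optimal policy of the current model. The reported regret is $\tilde O(D\sqrt{SAT})$. If every policy visits every state quickly, is there any need to commit to a sample?

We show that there is, and we find the cost of not committing. Our agent keeps its policy with probability $W=1-p$ and otherwise adopts that of a fresh sample. Its worst-case Bayesian regret is as follows (Theorems 4.5 and 4.9).

| Resampling probability | Regret | Range |
|---|---|---|
| $p=1$ | $\tilde\Theta(\min\{T,D^2\sqrt{SAT}\})$ | $S\ge6$, $D\ge 50S\log_2S$, $T\ge CD$ |
| $S/D\le p\le 1$ | $\tilde\Theta(pD^2\sqrt{SAT})$ | $S\ge C\log D$, $T\ge D^7S^3A$ |
| $p=1/D$ | $\tilde O(\sqrt{DSAT})$ | $T\ge D^7S^3A$ |

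At weight zero, the reported rate is therefore too small by a factor of $D$, already with six states. Up to logarithms, that rate needs samples to last about $D$ steps. The implementation of positive weights differs from that of DTS, as Section 3.1 explains, and we use no lemma of Shi et al. To our knowledge, both the lower and the upper bounds are new.

## 2 Preliminaries

### 2.1 Notations

There are at most $S$ states, $A\ge2$ actions, a known reward $r(s,a)\in[0,1]$ and a fixed initial state. The transition kernel $\theta_*$ is drawn from a known prior. A policy is a map from states to actions.

In model $\theta$, policy $\pi$ has average reward $J_\pi(\theta)$ and stationary distribution $d^\pi_\theta$. The optimal average reward is $J(\theta)$, and $\pi_\theta$ is an optimal policy chosen by any fixed measurable rule. The Bayesian regret is
$$Reg_T=\mathbb E\Big[TJ(\theta_*)-\sum_{t=1}^T r(s_t,a_t)\Big].$$

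We write $N_t(s,a)$ for the number of plays of $(s,a)$ before time $t$, and $N_t^+=\max\{1,N_t\}$. Also $sp(f)=\max f-\min f$, and $\xi f$ is the mean of $f$ under a distribution $\xi$. The letters $c,C$ and the symbol $\lesssim$ refer to positive universal constants.

### 2.2 Problem Setting

**Assumption 2.1 (Expected transition time).** There is an integer $D\ge2$ such that, in every model of the prior, every policy reaches every state from every other state in expected time at most $D$.

This is the one-player case of the irreducibility assumption of Wei et al. (2017). Shi et al. impose the bound on the optimal and the played policies. We use two standard consequences (Bertsekas & Tsitsiklis, 1991; Puterman, 1994).

First, the same bound holds under history-dependent control. Expected return times are then at most $D+1$, and there are at most $D+1$ states.

Second, there is a bias vector $h_\theta$ whose gaps
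$$\Delta_\theta(s,a)=J(\theta)+h_\theta(s)-r(s,a)-\theta(\cdot|s,a)h_\theta$$
satisfy $\min_a\Delta_\theta(s,a)=0$ at every state. Any solution of these equations identifies $J(\theta)$. Since $J(\theta)-J_\pi(\theta)=\sum_sd_\theta^\pi(s)\Delta_\theta(s,\pi(s))$, a policy is optimal exactly when all its gaps vanish.

The span bound in the next lemma is known; see Zurek & Chen (2026, Lemma C.1).

**Lemma 2.2.** *Let $P$ be the transition matrix of a policy, $d$ its stationary distribution, and $f\ge0$. A solution of $u-Pu=f-df$ has $sp(u)\le D\,df$. Moreover:*

1. *$|\sum_{j<k}P^jf(x)-k\,df|\le D\,df$ for all $x$ and $k$.*
2. *$\sum_{j<k}P^j(s,s)\ge k\,d(s)$.*
3. *If the rows of a stochastic matrix $P'$ are within $\ell_1$ distance $1/D$ of those of $P$, any stationary distribution $d'$ of $P'$ satisfies $|d'(s)-d(s)|\le d(s)/2$.*

*Proof.* The difference $u(x)-u(y)$ is the expected sum of $f-df$ from $x$ until $y$ is hit, so it is at least $-D\,df$. This bounds the span, and (1) follows by telescoping.

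The expected number of visits to $s$ in $k$ steps is largest when the chain starts at $s$. Averaging the starting state over $d$ gives (2).

For (3), take $f=\mathbf 1_s$ and use $d'(s)-d(s)=d'(P'-P)u$. ∎

In particular $sp(h_\theta)\le D$, and telescoping gives
$$\Big|Reg_T-\mathbb E\sum_{t\le T}\Delta_{\theta_*}(s_t,a_t)\Big|\le D.\tag{1}$$

## 3 Method

### 3.1 Update Rule

**Algorithm 1 (resampling probability $p\in[1/D,1]$).** At each time $t$:

1. Draw $\theta_t$ from the posterior $\mu_t$, and put $\pi_t^*=\pi_{\theta_t}$.
2. Toss an independent coin with success probability $p$. On success, and always at $t=1$, put $\theta_t$ *in force*. Otherwise keep the model in force.
3. Play the optimal action of the model in force and observe $s_{t+1}$.

A *block* is the period during which one draw stays in force. Given the past, $\theta_t$ and $\theta_*$ have the same law (Osband et al., 2013). Let $\mathcal R_p$ be the supremum of $Reg_T$ over all rewards and priors satisfying Assumption 2.1.

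At $p=1$ this is the DTS mixing rule with weight zero, applied to exact posterior samples. For $p<1$ it realizes a mixture of weight $W=1-p$ by keeping the previous policy. DTS itself uses a data-dependent weight and redraws from the mixture, and we do not analyze that version.

### 3.2 The Hard Instances

Hiding one slightly better transition at the leaves of a tree is standard (Jaksch et al., 2010; Domingues et al., 2021). We add two parts. A pair of *rooms* charges the agent each time its sample changes side. *Corridors* stop a sample from reaching the transition that would test it.

Let $n\ge1$ be a power of two and $m\ge0$ an integer. Put $H=D/200$ and $B=H/n$, and suppose that
$$pH\ge2,\qquad B\ge\max\{1,\ \log_2n,\ 8m/p\}.\tag{2}$$
Fix $0<\eta\le1/(pH)$, and put $\lambda=p/8$ and $\omega=\eta/16$.

**States.** There are two rooms $u_0,u_1$ and two payoff states $z_+,z_-$. Each side $b\in\{0,1\}$ has a complete binary tree with $n$ leaves. Each leaf is the first state of its own corridor $y_0,\dots,y_m$. This makes $2n(m+2)+2$ states. The initial state is $u_0$.

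The entry law $\xi_b$ picks the root of tree $b$ with probability $1/2$, and otherwise a uniform node of that tree, leaves included. The exit law is
$$\nu_b=\Big(1-\frac1n\Big)\xi_b+\frac1{2n}(\delta_{z_+}+\delta_{z_-}).$$

**Base model.** The actions are $0,\dots,A-1$. A cost $x$ means reward $1/2-x$. Any probability not listed is a self-loop. For corridor states, $b$ is the corridor's side.

| State | Action | Cost | Transition |
|---|---|---|---|
| $z_\pm$ | any | $\mp1/2$ | to each room with probability $1/(2H)$ |
| $u_b$ | $0$ | $\epsilon$ | with probability $1/H$, draw from $\frac34\xi_b+\frac14\xi_{1-b}$ |
| $u_b$ | $\ne0$ ("cross") | $\epsilon+\epsilon'$ | as above, and to $u_{1-b}$ with probability $p/2$ |
| inner tree node | any | $0$ | left child under action $0$, otherwise right child |
| $y_j$, $j<m$ | $0$ | $0$ | with probability $1/(2m)$, draw from $\nu_b$; otherwise to $y_{j+1}$ |
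| $y_j$, $j<m$ | $\ne0$ | $\omega$ | to $y_{j+1}$ with probability $\lambda$ |
| $y_m$ | $0$ | $0$ | draw from $\nu_b$ |
| $y_m$ | $\ne0$ | $\omega$ | with probability $1/B$, draw from $\nu_b$ |

**Prior.** A model $\theta$ names one corridor and one nonzero action $a$. It differs from the base model only at the *special pair* $(y_m,a)$ of that corridor. There, mass $\eta/(2n)$ of the exit law is moved from $z_-$ to $z_+$. The prior is uniform on these $K=2n(A-1)$ models.

**Room costs.** On the corridor of $\theta$, define
$$\phi(y_j)=\eta B/2-\omega B-(m-j)\omega/\lambda\ \in\ [3\eta B/8,\ \eta B/2].$$
Set $\phi=\phi(y_0)$ on the ancestors of $y_0$, and $\phi=0$ elsewhere. If $\theta$ is on side $b$, let $M=n\,\xi_b\phi$. This number is the same for all $\theta$, and $3\eta H/16\le M\le\eta H/2$. Put
$$\epsilon=\frac{5M}{8H},\qquad \epsilon'=\frac{pM}8-\frac M{4H}.$$
By (2), $\epsilon'\ge0$ and $\epsilon+\epsilon'\le5pM/16<1/2$. All rewards thus lie in $[0,1]$ and do not depend on $\theta$.

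## 4 Main Results

### 4.1 Regret Lower Bound

We first check Assumption 2.1 and find the optimal policies. We then show that the posterior stays balanced between the sides, so the agent keeps paying to cross.

**Lemma 4.1.** *The prior satisfies Assumption 2.1. Under any control of the base model, the first $T$ steps contain, in expectation, at least $T/5$ steps in the rooms and at most $nT/H$ corridor entries.*

*Proof.* A *round* runs from a draw of the entry law to the next draw of the exit law. It enters one corridor, and its expected length is at most $\log_2n+m/\lambda+B\le3B$. In every model, it leads to a payoff state with probability $1/n$ and otherwise to another round.

A departure from the rooms is therefore followed, in expectation, by $n$ rounds and at most $4H$ steps outside the rooms. The rooms are left with probability $1/H$ per step. This proves the second statement.

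A *cycle* starts on each arrival in the rooms from $z_\pm$. From any state, the next cycle starts within $5H$ expected steps. A cycle visits a given room or payoff state with probability at least $1/4$.

Now fix a tree or corridor state. A cycle goes to its side with probability at least $1/4$. Each round on that side visits the state with probability at least $\frac1{4n}\cdot\frac12$, because a corridor is completed with probability at least $1/2$. The state is then visited before the side is left with probability at least
$$\frac{1/(8n)}{1/(8n)+1/n}=\frac19.$$
So every cycle visits any given state with conditional probability at least $1/36$. Expected hitting times are at most $37\cdot5H\le D$. ∎

**Lemma 4.2.** *Let $\theta$ be on side $b$. Every optimal policy of $\theta$*

- *crosses in $u_{1-b}$ and not in $u_b$;*
- *plays nonzero actions in the corridor of $\theta$, with the special action at its end;*
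- *plays $0$ in all other corridors.*

*Crossing in $u_b$ has gap at least $pM/8$.*

*Proof.* Take $J=1/2$, $h(z_\pm)=\pm H/2$ and $h(u_b)=-h(u_{1-b})=M/8$. On the tree and corridors of side $b$, take $h=(1-1/n)M+\phi$. On those of the other side, take $h=0$.

Then $\xi_bh=M$, $\nu_bh=(1-1/n)M$ and $\xi_{1-b}h=\nu_{1-b}h=0$. The modified exit law raises $\nu_bh$ by $\eta B/2$. A gap equals the cost plus the expected decrease in $h$, which gives the following table.

| State | Gap of action $0$ | Gap of a nonzero action |
|---|---|---|
| $z_\pm$ | $0$ | $0$ |
| $u_b$ | $0$ | $\epsilon'+pM/8$ |
| $u_{1-b}$ | $M/(4H)$ | $0$ |
| other corridors | $0$ | $\omega$ |
| own $y_j$, $j<m$ | $\frac{\phi(y_{j+1})}{2m}-\frac\omega\lambda\ge\frac{\eta B}{8m}$ | $0$ |
| own $y_m$ | $\phi(y_m)$ | $0$ if special, otherwise $\eta/2$ |

At an inner tree node, $h$ is the larger of its values at the two children. The minimum gap is thus zero at every state, and the claims can be read from the table. ∎

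A sample moves so slowly through its own corridor that it is usually replaced before the end. Its successors then pass through without learning anything. The next lemma quantifies this.

Let $\mathbb P_0$ be the law of Algorithm 1, run with the above prior, when transitions come from the base model. Let $L_t(\theta)$ be the likelihood ratio of $\theta$ to the base model after $t-1$ transitions. It is a $\mathbb P_0$-martingale with mean one, and $\mu_t(\theta)\propto L_t(\theta)$.

Let $Z_t^b$ be the average of $L_t$ over the models on side $b$. Define
$$\tau=(T+1)\wedge\min\{t:\max_b|Z_t^b-1|>1/2\},\qquad q=\frac{1-p}p,\qquad\Psi=1+nq2^{-m}.$$
For $t<\tau$, each side has posterior mass in $[1/4,3/4]$, and $\mu_t(\theta)\le2L_t(\theta)/K$.

**Lemma 4.3.** *If $\eta\le\frac H{640}\sqrt{K/(T\Psi)}$, then $\mathbb P_0(\tau\le T)\le1/10$.*

*Proof.* Fix $\theta$ and its corridor, and let $\sigma=\tau\wedge\min\{t:L_t(\theta)>2\}$. For a set $F$ of models naming this corridor, define the following expectations under $\mathbb P_0$.

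- $o_j$ counts the times $t<\sigma$ spent at $y_j$, and $x_j(F)$ counts those at which a member of $F$ is in force.
- $V$ counts entries into the corridor up to time $T$, and $V(F)$ counts those for which a member of $F$ was in force at the preceding step.

Suppose $\mu_t(F)\le w$ for $t<\sigma$. A member of $F$ in force at $y_j$ was either just drawn or kept from the preceding step. Members of $F$ advance with probability $\lambda$, by Lemma 4.2. Hence, for $j\ge1$,
$$x_j(F)\le pw\,o_j+(1-p)\big(x_j(F)+\lambda x_{j-1}(F)\big).$$
For $j=0$, the same holds with $V(F)$ in place of $\lambda x_{j-1}(F)$. Rearranging gives
$$x_0(F)\le w\,o_0+qV(F),\qquad x_j(F)\le w\,o_j+\tfrac18x_{j-1}(F).\tag{3}$$

First let $F$ contain all models of the corridor, with $w=3/4$. Any other model leaves $y_j$ at once for the rest of the round, so $o_j\le V+x_j(F)$. Then (3) gives $x_0(F)\le(3+4q)V$ and $x_j(F)\le3V+x_{j-1}(F)/2$. By induction,
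$$o_j\le(7+4q2^{-j})V.$$

Next let $F=\{\theta\}$, with $w=4/K$. Iterating (3) gives
$$x_m(\{\theta\})\le\frac4K(8+6q2^{-m})V+8^{-m}qV(\{\theta\}).$$
By Lemma 4.1, the average of $V$ over $\theta$ is at most $T/(2H)$, and that of $V(\{\theta\})$ is at most $nT/(HK)$. So the average of $x_m(\{\theta\})$ is at most $16T\Psi/(HK)$.

The special pair of $\theta$ is played only when $\theta$ is in force. Each play multiplies $L_t(\theta)$ by $1\pm\eta$ with total probability $1/H$, and otherwise leaves it unchanged. Therefore
$$v_\theta:=\mathbb E_0(L_\sigma(\theta)-1)^2\le\frac{4\eta^2}Hx_m(\{\theta\}),\qquad\frac1K\sum_\theta v_\theta\le\frac{64\eta^2T\Psi}{H^2K}\le\frac1{80^2}.$$

We have $(1-L_\tau(\theta))^+\le|L_\sigma(\theta)-1|$, because either $\sigma=\tau$ or $L_\sigma(\theta)>2$. Since $L_\tau(\theta)$ has mean one, it follows that $\mathbb E_0|L_\tau(\theta)-1|\le2\sqrt{v_\theta}$. Markov's inequality now gives
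$$\mathbb P_0(\tau\le T)\le2\sum_b\mathbb E_0|Z^b_\tau-1|\le\frac8K\sum_\theta\sqrt{v_\theta}\le\frac1{10}.\qquad∎$$

**Lemma 4.4.** *Suppose (2) holds and $T\ge CD$. For a suitable $\eta$,*
$$Reg_T\ge c\min\{T,\ pD^2\sqrt{nAT/\Psi}\}.$$

*Proof.* Take $\eta=\min\{1/(pH),\ \frac H{640}\sqrt{K/(T\Psi)}\}$. Under $\mathbb P_0$, let $R$ be the expected number of times $t<\tau$ spent in a room. Let $X$ be the expected number of those times at which the agent plays "cross". Lemmas 4.1 and 4.3 give $R\ge T/5-T/10=T/10$.

At each such time in a room, a fresh model of the other side comes into force with probability at least $p/4$. Also, after a "cross" action the agent stays in the same room with probability $1-p/2-1/H\ge1-p$. It then keeps its model with probability $1-p$, and plays "cross" again. Transitions from rooms do not change $L_t$, so this repetition is counted in $X$ unless the first action was at time $T$. Thus
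$$X\ge pR/4+(1-p)^2(X-1),$$
which gives $X\ge R/8-1/(2p)\ge T/160$.

For $t<\tau$, the models on either side contribute at least $1/4$ to $K^{-1}\sum_\theta L_t(\theta)$. By a change of measure and Lemma 4.2,
$$\mathbb E\sum_{t\le T}\Delta_{\theta_*}(s_t,a_t)=\sum_{t\le T}\mathbb E_0\Big[\frac1K\sum_\theta L_t(\theta)\Delta_\theta(s_t,a_t)\Big]\ge\frac{pM}{32}X\ge c\,p\eta HT.$$
Since $K\ge nA$, this has the claimed order.

Finally, $\Psi\le n/p$, so the minimum in the statement is at least $\sqrt{DT}$. For large $C$, it absorbs the error $D$ in (1). ∎

**Theorem 4.5 (Lower bounds).** *Let $T\ge CD$ and $m_0=\lceil\log_2D\rceil$. The following hold for every tie-breaking rule.*

*(a) If $S\ge6$ and $D\ge50S\log_2S$, then*
$$\mathcal R_1\ge c\min\{T,\ D^2\sqrt{SAT}\}.$$

*(b) If $S'=\min\{S,pD\}\ge1600m_0$, then*
$$\mathcal R_p\ge c\min\{T,\ pD^2\sqrt{S'AT/\log D}\}.$$

*(c) If $S\ge2m_0+6$ and $pD\ge400$, then*
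$$\mathcal R_p\ge c\min\Big\{T,\ pD\sqrt{\min\{D,2^{pD/1600}\}\,DAT}\Big\}.$$

*Proof.* Apply Lemma 4.4. Each choice below satisfies (2) and uses at most $S$ states.

(a) Take $m=0$ and the largest power of two $n$ with $4n+2\le S$. Then $n\ge S/10$ and $\Psi=1$.

(b) Take $m=m_0$ and the largest power of two $n\le S'/(1600m_0)$. Then $nq\le D\le2^m$, so $\Psi\le2$.

(c) Take $n=1$ and $m=\min\{m_0,\lfloor pD/1600\rfloor\}$. Then $D/\Psi\ge\frac12\min\{D,pD2^m\}\ge\frac12\min\{D,2^{pD/1600}\}$. ∎

### 4.2 Regret Upper Bound

We now allow any prior satisfying Assumption 2.1. We may take $S$ to be the actual number of states, so $S\le D+1$. Put $\ell=3\log(2DSAT)$ and
$$d_t=d^{\pi_t^*}_{\theta_*},\qquad\rho_t=J(\theta_*)-J_{\pi_t^*}(\theta_*),\qquad U_t=\sum_s\frac{d_t(s)}{N_t^+(s,\pi_t^*(s))}.$$

Let the algorithm continue past time $T$. A block starting at $t$ has an independent geometric length with mean $1/p\le D$. By Lemma 2.2(1), its expected total gap is at most $2D\rho_t$. With (1), this gives
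$$Reg_T\le3D+2pD\sum_{t\le T}\mathbb E\rho_t.\tag{4}$$
We will bound $\rho_t$ in terms of $U_t$, and then bound the sum of the $U_t$.

Let $\hat\theta_t$ be the empirical kernel, chosen arbitrarily at unvisited pairs, and let $x=\ell/N_t^+(s,a)$. Call $\theta$ *plausible* at time $t$ if, for every $(s,a)$ and every $f$ that is $h_\theta$ or the indicator of a state,
$$|(\hat\theta_t-\theta)(\cdot|s,a)f|\le\sqrt{2x\operatorname{Var}_{\theta(\cdot|s,a)}f}+x\,sp(f).\tag{5}$$
Let $\mathcal G_t$ be the event that both $\theta_*$ and $\theta_t$ are plausible. Bernstein's inequality with a union bound over pairs, functions and counts applies to $\theta_*$. The sample $\theta_t$ has the same conditional law. Hence $\mathbb P(\mathcal G_t^c)\le1/(DT)$.

Write $\chi(Q,Q')=\sum_y(\sqrt{Q(y)}-\sqrt{Q'(y)})^2$. Apply (5) to indicators, treating $\theta(y|s,a)\ge x$ and $\theta(y|s,a)<x$ separately. Each coordinate contributes at most $6x$ to the distance from the empirical row. So on $\mathcal G_t$, row by row,
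$$\chi(\hat\theta_t,\theta_*)\le6Sx,\qquad\chi(\theta_t,\theta_*)\le24Sx,\qquad\|\theta_t-\theta_*\|_1\le10\sqrt{Sx}.\tag{6}$$
Expanding $Q'=(\sqrt Q+(\sqrt{Q'}-\sqrt Q))^2$ also gives, for any $f$,
$$|(Q'-Q)f|\le2\sqrt{\chi\operatorname{Var}_Qf}+\chi\,sp(f),\qquad\operatorname{Var}_{Q'}f\le2\operatorname{Var}_Qf+2\chi\,sp(f)^2.\tag{7}$$

The next lemma is a stationary version of the episodic argument of Goo & Hong (2026). The decomposition through the empirical kernel and the variance bound for a difference of value functions appear in their work.

**Lemma 4.6.** *For $t\le T$,*
$$\mathbb E\rho_t\lesssim\mathbb E\min\{1,\ \sqrt{D\ell U_t}+DS\ell U_t\}+\frac1{DT}.$$

*Proof.* Work on $\mathcal G_t$. Let $P,P',\hat P$ be the transition matrices of $\pi_t^*$ under $\theta_*,\theta_t,\hat\theta_t$. Let $(J,h)$ and $(J',h')$ be the optimal average reward and bias of $\theta_*$ and $\theta_t$. Regard $r$, $x$ and $\Delta=\Delta_{\theta_*}$ as functions of the state through $\pi_t^*$.

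Write $\langle f\rangle=d_tf$, and put
$$g=h'-h,\qquad e=(P'-P)h',\qquad\mathcal E=\langle|e|\rangle,\qquad Y=\langle x\rangle=\ell U_t.$$
We have $\rho_t=\langle\Delta\rangle$, and the Bellman equations give
$$h-Ph=r-J+\Delta,\qquad g-Pg=J-J'+e-\Delta.$$
Averaging the second identity shows that $J-J'=\rho_t-\langle e\rangle$.

By stationarity, $\langle\operatorname{Var}_Pf\rangle=\langle f^2-(Pf)^2\rangle\le sp(f)\langle|f-Pf|\rangle$. Hence
$$\langle\operatorname{Var}_Ph\rangle\le2D,\qquad\langle\operatorname{Var}_Pg\rangle\le4D(\mathcal E+\rho_t).$$

Now write $e=(P'-\hat P)h'+(\hat P-P)h+(\hat P-P)g$. Use (5) on the first two terms. Use (6) and (7) on the third term and on $\operatorname{Var}_{P'}h'$. This gives
$$|e|\lesssim\sqrt{x\operatorname{Var}_Ph}+\sqrt{Sx\operatorname{Var}_Pg}+DSx.$$
By Cauchy–Schwarz,
$$\mathcal E\lesssim\sqrt{DY}+\sqrt{DSY(\mathcal E+\rho_t)}+DSY.$$
The middle term, with its constant, is at most $(\mathcal E+\rho_t)/3+CDSY$. Therefore
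$$\rho_t/2-(J-J')\le\mathcal E-\rho_t/2\le C(\sqrt{DY}+DSY).$$
The left side never exceeds $3/2$, on or off $\mathcal G_t$. Take expectations and use $\mathbb E(J-J')=0$. ∎

A sampled policy may be dropped long before it reaches the states that matter to it. The next lemma charges its uncertainty to the times when the agent actually stands in those states.

**Lemma 4.7.** *Let $v_t(\theta)\in[0,1]$ depend on $\theta$ and the history up to $s_t$. Suppose that, along every trajectory, $v_t(\theta)$ is nonincreasing in $t$ from its first positive value on. Then, for every state $s$,*
$$\mathbb E\sum_{t\le T}v_t(\theta_t)\le D+2D\,\mathbb E\sum_{t\le T}v_t(\theta_t)\mathbf 1\{s_t=s\}.$$

*Proof.* We may replace $\theta_t$ by $\theta_*$ on both sides, and then condition on $\theta_*$. Let $t_0$ be the first time with $v_t>0$. Let $t_1<t_2<\cdots$ be the visits to $s$ from time $t_0$ on. If $t_0\le T$, then
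$$\sum_{t\le T}v_t\le(t_1-t_0)+\sum_{j\ge1:\ t_j\le T}v_{t_j}(t_{j+1}-t_j).$$
The first interval has conditional mean at most $D$. Each later one has conditional mean at most $D+1$. ∎

Put $N_0=100D^2S\ell$. Call $\theta$ *explored* at time $t$ if $N_t(s,\pi_\theta(s))\ge N_0$ for all $s$. Let $I_t$ indicate that $\theta_t$ is explored, and let
$$\kappa=\min\{D,\ (1-p)^{-D}\}.$$

**Lemma 4.8.** *For $p=1$, we have $\sum_{t\le T}\mathbb EU_t\lesssim DSA\ell$. For every $p\in[1/D,1]$,*
$$\sum_{t\le T}\mathbb E(1-I_t)\lesssim DSAN_0/p,\qquad\sum_{t\le T}\mathbb E[I_tU_t]\lesssim\kappa SA\ell.$$

*Proof.* For $p=1$, use $d_t(s)\le1$ and apply Lemma 4.7 to $v_t(\theta)=1/N_t^+(s,\pi_\theta(s))$. The sum over visits to $s$ is at most $A(2+\log T)$. Summing over $s$ proves the first bound.

For the second, take $v_t(\theta)=\mathbf 1\{N_t(s,\pi_\theta(s))<N_0\}$. At a visit to $s$, the model $\theta_t$ comes into force with probability at least $p$. This can happen at most $A(N_0+1)$ times with $v_t(\theta_t)=1$. Apply Lemma 4.7 and sum over $s$.

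For the third, fix $s$ and put $w_t=I_t/N_t^+(s,\pi_t^*(s))$. Let $n_t$ count visits to $s$ in the first $2D$ steps of the block starting at $t$. Set $n_t=0$ if no block starts then.

When $I_t=1$, the count $N=N_t(s,\pi_t^*(s))$ is at least $n_t$, so $n_t/N\le2\log((N+n_t)/N)$. For a fixed action, the intervals $(N,N+n_t]$ are disjoint and lie in $[1,2T]$. Hence
$$\sum_{t\le T}n_tw_t\le2A\log(2T).\tag{8}$$

Let $\Lambda$ be a geometric block length truncated at $2D$. Condition on the past, $\theta_*$ and $\theta_t$. By Lemma 2.2(1), the mean of $n_t$ is at least
$$p\,\mathbb E(\Lambda-D)^+\,d_t(s)\ge\tfrac12(1-p)^Dd_t(s).$$
So (8) gives $\sum_t\mathbb E[d_t(s)w_t]\lesssim(1-p)^{-D}A\ell$.

If $s_t=s$, Lemma 2.2(2) improves the lower bound on this mean to $p\,\mathbb E\Lambda\,d_t(s)\ge d_t(s)/2$. Thus
$$\sum_{t\le T}\mathbb E[d_t(s)w_t\mathbf 1\{s_t=s\}]\lesssim A\ell.\tag{9}$$

Apply Lemma 4.7 once more, with
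$$v_t(\theta)=\frac{d^{\pi_\theta}_\theta(s)\,\mathbf 1\{\theta\text{ is explored at }t\}}{N_t^+(s,\pi_\theta(s))}.$$
On $\mathcal G_t$, (6) and Lemma 2.2(3) show that $v_t(\theta_t)$ and $d_t(s)w_t$ agree within a factor of two. Both are always at most one, and $\sum_t\mathbb P(\mathcal G_t^c)\le1$. So (9) implies $\sum_t\mathbb E[d_t(s)w_t]\lesssim DA\ell$.

Take the smaller of the two bounds and sum over $s$. ∎

**Theorem 4.9 (Upper bounds).** *For every $T$ and every $p\in[1/D,1]$,*
$$\mathcal R_1\lesssim\ell D^2\sqrt{SAT},\qquad\mathcal R_p\lesssim\ell\,pD\sqrt{\kappa DSAT}+\ell D^4S^2A.$$

*Proof.* For $p=1$, combine (4), Lemmas 4.6 and 4.8, and Cauchy–Schwarz:
$$Reg_T\lesssim\ell D^2\sqrt{SAT}+\ell^2D^3S^2A.$$
If $T\ge\ell^2D^4SA$, the second term is at most twice the first, since $S\le2D$. Otherwise $Reg_T\le T\le\ell D^2\sqrt{SAT}$.

For general $p$, bound the minimum in Lemma 4.6 by one when $I_t=0$. When $I_t=1$, we have $U_t\le1/N_0$, so $DS\ell U_t\le\sqrt{D\ell U_t}$. Lemma 4.8 and Cauchy–Schwarz then give
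$$\sum_{t\le T}\mathbb E\rho_t\lesssim\ell\sqrt{\kappa DSAT}+DSAN_0/p.$$
Substitute this into (4). ∎

For $T\ge D^7S^3A$, the last term of the theorem is dominated by the first. We always have $\kappa\le D$, and $\kappa\le4$ at $p=1/D$. Together with Theorem 4.5, this proves the table in the introduction.

## 5 Conclusion

Bounded transition times are enough for Thompson sampling to reach $\sqrt T$ regret without episodes. The price of redrawing at every step is a factor $D^{3/2}$ over the rate $\sqrt{DSAT}$, and this factor is tight up to a logarithm.

Keeping samples longer removes the loss in two stages. As the mean lifetime $1/p$ grows from $1$ to order $D/\log D$, the regret falls in proportion to $p$. The remaining factor of about $\sqrt D$ disappears between lifetimes $D/\log D$ and $D$. In that window, Theorems 4.5(c) and 4.9 show that the loss is exponential in $pD$, up to logarithms and the dependence on $S$.

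Two questions remain for future work. Our bounds do not determine the constant in that exponent. They also leave open the dependence on $S$ when $1\ll pD<S$.
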